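\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rp}{\mathbb{R}_+^m}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\backoff}{\textsc{Backoff}}

\begin{document}

\title{Non-clairvoyant Energy Efficient Scheduling of Multi-Round MapReduce Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the online scheduling of MapReduce jobs on speed-scalable processors with power $s^\beta$, for a fixed $\beta>1$, so as to minimize the total weighted flow time plus energy. A job is a sequence of rounds of at most $g$ parallel tasks. A round is revealed when the previous one ends, and the volume of a task is unknown until it completes. Preemption, migration and processor sharing are allowed. When each task is preassigned, or restricted to a set of identical processors, we give a randomized algorithm that is $O(\log^{1-1/\beta}(2g))$-competitive against an oblivious adversary, for any number of rounds. This is optimal, already for a single job. On unrelated processors we obtain the same bound if the number of rounds is fixed, and a constant ratio for any number of rounds if $g$ is fixed. In contrast, every deterministic algorithm has ratio $\Omega(R^{1-1/\beta})$ on jobs with $R$ rounds, even for $g=1$.
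\end{abstract}

\section{Introduction}

Large data-processing applications are commonly written as MapReduce jobs, and the clusters that run them spend much of their operating cost on energy. Speed scaling~\cite{YDS} lets the scheduler trade this cost against performance: a processor running at speed $s$ draws power $s^\beta$, where $\beta>1$ is a constant.

A MapReduce job proceeds in \emph{rounds}. The tasks of a round may run in parallel, but the next round has to wait for the last of them. The basic job has one Map round and one Reduce round, while iterative computations have many. A task may be tied to the processor that stores its data, or it may have a choice of processors.

The scheduler knows little about such a job in advance. The work of a task depends on its data, and the tasks of a round depend on the output of the previous one. We therefore consider the \emph{non-clairvoyant} online problem, in which jobs arrive over time, rounds are revealed one by one, and the volume of a task is learned only at its completion. The objective is the total weighted flow time plus energy~\cite{AF}. Even an isolated job cannot be scheduled optimally, since one does not know which of its tasks will hold up the round. We ask how much more is lost when arbitrarily many jobs compete for the processors over arbitrarily many rounds.

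\paragraph{Related Work.}
Bampis et al.~\cite{BCLLMZ} gave a constant-factor approximation for the offline, non-preemptive scheduling of two-round jobs with preassigned tasks, for weighted completion time under an energy budget. They proposed the online case as future work, and suggested a linear combination of weighted completion time and energy as its objective. Offline multi-round jobs at fixed speeds were studied by Fotakis et al.~\cite{FMPVZ}.

The closest work on flow time plus energy is that of Vaze and Nair~\cite{VNmr}, who consider two-round jobs with known volumes on identical processors. For the flow time of jobs, they obtain a constant ratio when there are many jobs and all are released at time zero. For arrivals over time, they treat the sum of the flow times of the tasks instead. For jobs that visit one processor at a time, constant ratios are known for unit-size jobs on processors in series~\cite{VNt} and for networks with stochastic arrivals~\cite{Kh}. If a whole job is known on arrival, one can commit to the execution of least marginal cost, following the greedy methods of~\cite{AAGKKV,GKP,Th}. A non-clairvoyant scheduler does not have this option.

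For single-task jobs, non-clairvoyant constant-competitive algorithms were given by Chan et al.~\cite{CELLMP} on one processor and by Im et al.~\cite{IKMP} on unrelated processors. Sun et al.~\cite{SHHF} studied jobs with phases of divisible work on identical processors. For makespan plus energy, when the current parallelism is known, they proved a tight bound of $\Theta(\log^{1-1/\beta}m)$ on $m$ processors. That problem essentially contains ours for one job with one round on identical processors, and the exponent $1-1/\beta$ goes back to them. At fixed speeds, Lindermayr et al.~\cite{LLM} proved a tight bound of $\Theta(\log g)$ for the weighted completion time of groups of $g$ tasks without precedence constraints. For flow time at fixed speeds, jobs that use several resources at once admit no constant ratio under any constant speed augmentation~\cite{JLZ}.

\paragraph{Our Results and Organization of the Paper.}
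We allow preemption, migration and processor sharing. Our algorithms are randomized, the adversary is oblivious, and asymptotic notation hides factors that depend only on $\beta$. Let $g$ be the largest number of tasks in a round.

Our main result is an $O(\log^{1-1/\beta}(2g))$-competitive algorithm for tasks that are preassigned or restricted to sets of identical processors. The ratio does not depend on the numbers of jobs, rounds or processors, and it matches the lower bound for one job with one round. On unrelated processors the same algorithm is $O(\min\{g,\log(2g\Gamma)\}^{1-1/\beta})$-competitive, where $\Gamma$ bounds the ratio between the works of a task on two processors that it may use. A variant removes $\Gamma$ when the number of rounds is fixed. The competitive ratio of two-round MapReduce is thus determined, up to a constant factor, in all these environments. The same bounds hold for weighted completion time plus energy, which answers the preemptive, non-clairvoyant form of the question in~\cite{BCLLMZ}.

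In Section~\ref{se:price} we reduce the problem to that of one job facing prices set by earlier jobs. In Section~\ref{se:ftl} we solve this one-job problem. The main new step is a way for a job to change processors and slow down in response to congestion without losing the randomness of its starting time. One random delay then serves for all its rounds. We also deduce that, for preassigned tasks with arbitrary precedence constraints, a stream of jobs is only a constant factor harder than a single job. Section~\ref{se:lb} shows that the dependence on $g$ is optimal and that randomization and preemption are both needed. We conclude in Section~\ref{se:con}.

Several ingredients are borrowed. These are marginal cost prices~\cite{AAGKKV,GKP}, charging a job only for earlier jobs~\cite{IKMP,JLZ}, restarts with doubling~\cite{SWW}, random delays~\cite{LMR}, and the follow-the-leader rule of online learning~\cite{KV}. The maximal inequality that we apply was used for speed scaling with deadlines in~\cite{BKP}.

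\section{Problem Definition and Notation}

There are $m$ processors and $n$ jobs. Job $j$ has a weight $w_j>0$, a release date $r_j\ge0$ and a finite sequence of rounds, each a set of at most $g$ tasks. Jobs are indexed in order of release. The first round is available at $r_j$, and each later round when the previous one is complete.

We write $\|\cdot\|$ for the $\ell_\beta$-norm on $\mathbb{R}^m$. Powers, suprema and inequalities of vectors are taken coordinatewise. A task $\tau$ has a volume $v_\tau>0$ and a finite nonempty set $\mathcal{A}_\tau\subset\Rp\setminus\{0\}$ of \emph{modes}. Processing $\tau$ at rate $u$ in mode $a$ places the \emph{demand} $ua$ on the processors. If $\mathbf{e}_i$ denotes the $i$-th unit vector, the usual environments are the following.
\begin{itemize}
\item A task \emph{preassigned} to processor $i$ has the single mode $\mathbf{e}_i$.
\item A \emph{restricted} task has the mode $\mathbf{e}_i$ for each processor $i$ that it may use. On \emph{identical} processors it may use them all.
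\item On \emph{unrelated} processors the modes have the form $p_{i,\tau}\mathbf{e}_i$.
\end{itemize}
General modes also describe tasks that occupy several resources, such as a data transfer with a choice of paths. Let $\Gamma$ be the largest ratio $\|a\|/\|a'\|$ between two modes of the same task. For preassigned and restricted tasks, $\Gamma=1$.

A schedule gives each available task one mode and a rate, as measurable functions of time. The task completes when the integral of its rate reaches $v_\tau$. If $x_j(t)$ is the total demand of job $j$, the vector of processor speeds must satisfy $s(t)\ge\sum_jx_j(t)$. The energy is $E=\int\|s(t)\|^\beta dt$. If job $j$ completes at $C_j$, its flow time is $F_j=C_j-r_j$. The cost of the schedule is $\sum_jw_jF_j+E$.

A non-clairvoyant algorithm learns $w_j$ at time $r_j$, the tasks of a round and their modes when the round becomes available, and $v_\tau$ when $\tau$ completes. It is $c$-competitive if, on each fixed instance, its expected cost is at most $c$ times the cost of every feasible schedule. As usual, we do not restrict its computation time.

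Throughout the analysis we fix a feasible \emph{reference schedule} of finite cost $\opt$, and mark its quantities with a star. Define
\[
X_j^*=\int x_j^*(t)\,dt\in\Rp,\qquad \ell_j^*=\int\|x_j^*(t)\|\,dt .
\]
We often use the inequality $a^{1-1/\beta}b^{1/\beta}\le a+b$ for reals $a,b\ge0$, and the following bounds on the marginal power.

\begin{lemma}\label{le:marginal}
For all $L,x\in\Rp$,
\[
\|x\|^\beta\le\|L+x\|^\beta-\|L\|^\beta\le e\beta\,L^{\beta-1}\cdot x+(\beta+1)^\beta\|x\|^\beta .
\]
\end{lemma}
\begin{proof}
It suffices to consider one coordinate. The first inequality is the superadditivity of $s^\beta$. For the second, $(L+x)^\beta-L^\beta\le\beta x(L+x)^{\beta-1}$. If $x\le L/\beta$, then $(L+x)^{\beta-1}\le eL^{\beta-1}$. Otherwise $L+x\le(\beta+1)x$. \qed
\end{proof}

In particular,
\begin{equation}\label{eq:length}
\sum_jw_j^{1-1/\beta}\ell_j^*\le\sum_j\int_{r_j}^{C_j^*}\bigl(w_j+\|x_j^*(t)\|^\beta\bigr)dt\le\opt .
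\end{equation}

\section{A Pricing Approach}\label{se:price}

In this section each job tries to complete itself in windows of doubling length, under a budget proportional to the length of the window. We show that this is competitive if the attempts succeed often enough. The round structure plays no role here.

\subsection{Prices and Attempts}

The \emph{price} seen by job $j$ at time $t$ is the vector
\[
\lambda_j(t)=\Bigl(\sum_{k<j}x_k(t)\Bigr)^{\beta-1},
\]
and its \emph{payment} over an interval is the integral of $\lambda_j\cdot x_j$. We also set
\[
\sigma_j=\frac{w_j^{1/\beta}}{\beta+1},\qquad \theta_j=\frac{w_j}{\sigma_j}=(\beta+1)w_j^{1-1/\beta}.
\]

For $T\in\{2^k:k\in\mathbb{Z}\}$, let $I_{j,T}=[r_j+2T,r_j+4T)$. These windows partition $(r_j,\infty)$. An \emph{attempt} with parameter $T$ executes job $j$ from its beginning during $I_{j,T}$, observing the prices as time passes. It uses fresh random bits and ignores earlier attempts. It \emph{succeeds} if it performs the whole job by itself.

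Ignoring earlier work is permitted in our model. By the time an attempt has given $v_\tau$ units to a task, that task has really completed, so $v_\tau$ is known. Any demand placed for a task that is already complete is wasted. From now on $x_j$ includes this wasted demand, and so do the prices and the energy.

\begin{definition}\label{de:good}
Let $\mu,\nu\ge1$. A non-clairvoyant rule for making attempts is \emph{$(\mu,\nu)$-good} if the following hold for every job $j$, every $T$ and every fixed bounded measurable price function $\lambda\ge0$.
\begin{enumerate}
\item[(i)] The demand satisfies $\|x_j(t)\|\le\sigma_j$, and the payment is at most $w_jT$.
\item[(ii)] For every reference schedule and every vector $\pi\ge\frac1T\int_{I_{j,T}}\lambda$, the attempt fails with probability at most $Q_j(\pi)/(w_jT)$, where
\[
Q_j(\pi)=\mu\,\pi\cdot X_j^*+\nu\,\theta_j\ell_j^* .
\]
\end{enumerate}
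\end{definition}

\subsection{The Algorithm}

Given a $(\mu,\nu)$-good rule, we schedule the jobs as follows.

\begin{algorithm}
\textsc{Algorithm} \backoff
\begin{algorithmic}[1]
\FOR{each released job $j$, concurrently}
\FOR{each power of two $T$, in increasing order, until an attempt succeeds}
\STATE Make an attempt during $I_{j,T}$ against the prices $\lambda_j$.
\ENDFOR
\ENDFOR
\STATE At every time $t$, run the processors at the speeds $s(t)=\sum_jx_j(t)$.
\end{algorithmic}
\end{algorithm}

The schedule is defined by induction on $j$. The function $\lambda_j$ is bounded by $(\sum_k\sigma_k)^{\beta-1}$ in every coordinate, and it is independent of the random bits of job $j$. Given $\lambda_j$, the outcomes of the possible attempts of $j$ are independent. The total demand of an attempt has norm at most $2T\sigma_j$, so all sufficiently short attempts fail. Let $T_j$ be the parameter of the first successful attempt, which exists almost surely by Lemma~\ref{le:T} below. Put $W=\sum_jw_jT_j$.

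\begin{lemma}\label{le:cost}
The schedule of \backoff\ satisfies $\sum_jw_jF_j\le4W$ and $E\le10\beta W$.
\end{lemma}
\begin{proof}
Job $j$ is complete by time $r_j+4T_j$ and places no demand afterwards. Its payments add up to at most $2w_jT_j$. Adding the jobs one at a time and applying Lemma~\ref{le:marginal}, we get
\[
E\le\sum_j\int\bigl(e\beta\,\lambda_j\cdot x_j+(\beta+1)^\beta\|x_j\|^\beta\bigr)dt\le\sum_j(2e\beta+4)w_jT_j,
\]
which is at most $10\beta W$. \qed
\end{proof}

The prices that matter for job $j$ are those of the windows that follow its completion in the reference schedule. Let
\[
\pi_j=\sup_{T\ge F_j^*/2}\ \frac1T\int_{I_{j,T}}\lambda_j(t)\,dt ,
\]
where $T$ ranges over powers of two.

\begin{lemma}\label{le:T}
For every job $j$, $\Ex[w_jT_j\mid\lambda_j]\le2w_jF_j^*+8Q_j(\pi_j)$.
\end{lemma}
\begin{proof}
Fix $\lambda_j$. Let $\hat T$ be the smallest power of two that is at least both $F_j^*/2$ and $2Q_j(\pi_j)/w_j$. Then $w_j\hat T\le w_jF_j^*+4Q_j(\pi_j)$. For $k\ge0$, the attempt with parameter $2^k\hat T$ fails with probability at most $2^{-(k+1)}$. By independence,
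\[
\Pr[T_j>2^k\hat T]\le2^{-(k+1)(k+2)/2}\le2^{-(2k+1)} .
\]
Hence $\Ex[T_j]\le\hat T+\sum_{k\ge0}2^k\hat T\Pr[T_j>2^k\hat T]\le2\hat T$. \qed
\end{proof}

We next charge these later prices to the times at which the reference schedule does its work. We use the one-sided maximal inequality of Hardy and Littlewood~\cite{HL}: if $p>1$, $f\ge0$ belongs to $L^p(\mathbb{R})$ and $Mf(t)=\sup_{h>0}\frac1h\int_t^{t+h}f$, then
\begin{equation}\label{eq:HL}
\int(Mf)^p\le\Bigl(\frac p{p-1}\Bigr)^p\int f^p .
\end{equation}

\begin{lemma}\label{le:max}
In every run of \backoff, $\sum_j\pi_j\cdot X_j^*\le4\beta\,E^{1-1/\beta}\,\opt^{1/\beta}$.
\end{lemma}
\begin{proof}
Let $f_i=s_i^{\beta-1}$, which dominates the $i$-th coordinate of every $\lambda_j$. If $t\in[r_j,C_j^*]$ and $T\ge F_j^*/2$, then $I_{j,T}\subseteq[t,t+4T]$. So the $i$-th coordinate of $\pi_j$ is at most $4Mf_i(t)$ whenever $x_j^*(t)\ne0$. With $p=\beta/(\beta-1)$, H\"older's inequality gives
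\[
\sum_j\pi_j\cdot X_j^*\le4\sum_i\int(Mf_i)\,s_i^*\le4\Bigl(\sum_i\int(Mf_i)^p\Bigr)^{1/p}(E^*)^{1/\beta}.
\]
Now apply~(\ref{eq:HL}), noting that $p/(p-1)=\beta$ and $\sum_i\int f_i^p=E$. \qed
\end{proof}

\begin{theorem}\label{th:frame}
With a $(\mu,\nu)$-good rule, the competitive ratio of \backoff\ for weighted flow time plus energy is at most $504\beta^2\nu+2(640\beta^2\mu)^\beta$.
\end{theorem}
\begin{proof}
Let $\bar W=\Ex[W]$. It is finite by Lemma~\ref{le:T}, as the prices are bounded. Sum Lemma~\ref{le:T} over the jobs, and use~(\ref{eq:length}), Lemmas~\ref{le:cost} and~\ref{le:max}, and Jensen's inequality. This gives
\[
\bar W\le\bigl(2+8\nu(\beta+1)\bigr)\opt+32\beta\mu\,(10\beta\bar W)^{1-1/\beta}\,\opt^{1/\beta}.
\]
One of the two terms on the right is at least $\bar W/2$. If it is the first, then $\bar W\le36\beta\nu\,\opt$. If it is the second, then $10\beta\bar W\le(640\beta^2\mu)^\beta\opt$. By Lemma~\ref{le:cost}, the expected cost is at most $14\beta\bar W$. \qed
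\end{proof}

The ratio is linear in $\nu$ but not in $\mu$. For a tight bound, the whole loss due to unknown volumes must therefore go into $\nu$.

\section{A Follow-the-Leader Approach}\label{se:ftl}

In this section we construct good rules. We fix a job and drop the index $j$.

\subsection{Plans and Sweeps}

A \emph{plan} consists of a length $Y>0$ and sets $\mathcal{B}(y)=\{b^1(y),\ldots,b^N(y)\}\subset\Rp$ for $0\le y<Y$. The $b^k$ are measurable functions whose norms lie between two positive constants. To follow the plan is to move a position $y$ from $0$ to $Y$. Moving at rate $u$ requires the demand $ub$, for a vector $b\in\mathcal{B}(y)$ of the scheduler's choice. In all our plans, $\mathcal{B}(y)$ is known once position $y$ is reached, and reaching $Y$ completes the tasks concerned in a feasible order. The \emph{value} of a plan at a constant price $\pi$ is
\[
\val(\pi)=\int_0^Y\min_{b\in\mathcal{B}(y)}\bigl(\pi\cdot b+\theta\|b\|\bigr)\,dy .
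\]

A job that starts at a random time and keeps a fixed pace pays average prices. However, a job with several modes has to slow down when its fast modes become expensive. If it reacts to the current prices, executions with different starting times may pile up behind the same congestion, and the randomness is lost. We let it react to \emph{cumulative} prices instead. These only increase, so executions with different starting times can only move further apart.

Formally, a \emph{sweep} of a plan in a window $[t_0,t_0+2T)$ uses
\[
\Lambda(t)=\frac1T\int_{t_0}^t\lambda,\qquad c_y(t)=\min_{b\in\mathcal{B}(y)}\bigl(\Lambda(t)\cdot b+\theta\|b\|\bigr).
\]
Let $b_y(t)$ be the minimizer of smallest index. The sweep starts at a time $S$ drawn uniformly from $[t_0,t_0+T]$. At time $t$ and position $y$, it chooses $b_y(t)$ and moves at rate $w/c_y(t)$. It is abandoned if the window ends or its payment reaches $wT$.

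\begin{lemma}\label{le:sweep}
Fix a plan, a bounded measurable $\lambda\ge0$ and a vector $\pi\ge\Lambda(t_0+2T)$. The demand of the sweep has norm at most $\sigma$, and the sweep fails to reach $Y$ with probability at most $\val(\pi)/(wT)$.
\end{lemma}
\begin{proof}
Since $c_y(t)\ge\theta\|b_y(t)\|$, the demand has norm at most $w/\theta=\sigma$. For the second claim we may assume $\val(\pi)<wT$. Set $\lambda=0$ after the window, so that $\Lambda\le\pi$ at all times, and consider the sweep without its stopping conditions. The time $t(y,S)$ at which it reaches $y$ satisfies
\begin{equation}\label{eq:ode}
t(y,S)=S+\frac1w\int_0^yc_{y'}\bigl(t(y',S)\bigr)\,dy' .
\end{equation}
The functions $c_y(\cdot)$ are uniformly Lipschitz and lie between two positive constants. Hence~(\ref{eq:ode}) has a unique solution, which is bi-Lipschitz in $y$, and solutions with different starting times never meet. Also $t(Y,S)\le S+\val(\pi)/w<t_0+2T$. So only the budget can stop the actual sweep.

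Let $S<S'$. Then $t(y,S)<t(y,S')$ for all $y$. Each $c_y(\cdot)$ is nondecreasing, so~(\ref{eq:ode}) gives
\[
t(y,S')-t(y,S)\ge S'-S .
\]
For fixed $y$, the inverse of $S\mapsto t(y,S)$ is thus $1$-Lipschitz and does not increase Lebesgue measure. It follows that $t(y,S)$ has a density bounded by $1/T$.

Put $\varphi_y(t)=\lambda(t)\cdot b_y(t)$. For each $b\in\mathcal{B}(y)$, the Lipschitz function $\Lambda(t)\cdot b+\theta\|b\|-c_y(t)$ is nonnegative, so its derivative vanishes at almost all of its zeros. Therefore $c_y'(t)=\varphi_y(t)/T$ for almost all $t$, and
\[
\Ex\bigl[\varphi_y(t(y,S))\bigr]\le\frac1T\int_{t_0}^\infty\varphi_y(t)\,dt\le c_y(t_0+2T)\le\min_{b\in\mathcal{B}(y)}\bigl(\pi\cdot b+\theta\|b\|\bigr).
\]
By a change of variables, the payment is $\int_0^Y\varphi_y(t(y,S))\,dy$. Its expectation is at most $\val(\pi)$, and Markov's inequality completes the proof. \qed
\end{proof}

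\subsection{The Plan of a Round}

Consider a set of tasks of one round, with given \emph{paces} $z_\tau>0$. In their plan, task $\tau$ has received $\min\{v_\tau,z_\tau y\}$ units at position $y$. Thus
\[
Y=\max_\tau\frac{v_\tau}{z_\tau},\qquad
\mathcal{B}(y)=\Bigl\{\sum_{\tau:\,v_\tau>z_\tau y}z_\tau a_\tau\ :\ a_\tau\in\mathcal{A}_\tau\Bigr\}.
\]
The set $\mathcal{B}(y)$ depends on the volumes only through the set of unfinished tasks, so it is known at position $y$. We bound the value of this plan by fixing one mode for each task.

\begin{lemma}\label{le:path}
Fix modes $a_\tau$, and let $Z=\sum_\tau v_\tau a_\tau$ and $b(y)=\sum_{\tau:\,v_\tau>z_\tau y}z_\tau a_\tau$. Then $\int_0^Yb(y)\,dy=Z$ and, for every $\delta\in(0,Y]$,
\[
\int_0^Y\|b(y)\|\,dy\le\min\Bigl\{g^{1-1/\beta}\|Z\|,\ \ \delta\|b(0)\|+\bigl(\ln(Y/\delta)\bigr)^{1-1/\beta}\|Z\|\Bigr\}.
\]
\end{lemma}
\begin{proof}
The identity is immediate. By the triangle inequality, H\"older's inequality and Lemma~\ref{le:marginal},
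\[
\int_0^Y\|b\|\le\sum_\tau\|v_\tau a_\tau\|\le g^{1-1/\beta}\Bigl(\sum_\tau\|v_\tau a_\tau\|^\beta\Bigr)^{1/\beta}\le g^{1-1/\beta}\|Z\| .
\]
For the other bound, each coordinate $b_i$ is nonincreasing, so $G_i(y)=\int_0^yb_i\ge yb_i(y)$. Hence $Z_i^\beta=\beta\int_0^YG_i^{\beta-1}b_i\ge\int_0^Yy^{\beta-1}b_i^\beta\,dy$. Summing over $i$ and using H\"older's inequality,
\[
\int_\delta^Y\|b\|\le\Bigl(\int_\delta^Y\frac{dy}y\Bigr)^{1-1/\beta}\Bigl(\int_\delta^Yy^{\beta-1}\|b\|^\beta dy\Bigr)^{1/\beta}\le\bigl(\ln(Y/\delta)\bigr)^{1-1/\beta}\|Z\| .
\]
The interval $[0,\delta]$ contributes at most $\delta\|b(0)\|$. \qed
\end{proof}

The reference schedule may change the mode of a task many times. Let $x_\tau^*(t)$ be the demand of $\tau$ in that schedule, and $\ell_\tau=\int\|x_\tau^*\|$. For a round $H$, put
\[
X_H=\int\sum_{\tau\in H}x_\tau^*,\qquad \ell_H=\int\Bigl\|\sum_{\tau\in H}x_\tau^*\Bigr\| .
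\]
The rounds of a job run at disjoint times, so $\sum_HX_H=X^*$ and $\sum_H\ell_H=\ell^*$. Let $q_\tau(a)$ be the fraction of $v_\tau$ processed in mode $a$. Then
\begin{equation}\label{eq:q}
v_\tau\sum_aq_\tau(a)\,a=\int x_\tau^*,\qquad v_\tau\sum_aq_\tau(a)\|a\|=\ell_\tau .
\end{equation}
The next lemma is a randomized rounding in the spirit of~\cite{BKLLS}. Its moment bound is a form of Rosenthal's inequality~\cite{Ro}, which we derive from Lemma~\ref{le:marginal}.

\begin{lemma}\label{le:round}
For every round $H$ there are random modes $a_\tau\in\mathcal{A}_\tau$ such that $Z=\sum_{\tau\in H}v_\tau a_\tau$ satisfies $\Ex[Z]\le2X_H$ and $\Ex\|Z\|\le10\beta\ell_H$.
\end{lemma}
\begin{proof}
Draw the modes independently, $a_\tau$ from the distribution $q_\tau$ conditioned on $v_\tau\|a\|\le2\ell_\tau$. By~(\ref{eq:q}) and Markov's inequality, this event has probability at least $1/2$. So $\Ex[Z]\le2X_H$, and $\|\Ex[Z]\|\le2\ell_H$. Write $Z_\tau=v_\tau a_\tau$. Minkowski's inequality and Lemma~\ref{le:marginal} give
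\[
\Bigl(\sum_\tau\|Z_\tau\|^\beta\Bigr)^{1/\beta}\le2\Bigl(\sum_\tau\ell_\tau^\beta\Bigr)^{1/\beta}\le2\int\Bigl(\sum_\tau\|x_\tau^*\|^\beta\Bigr)^{1/\beta}\le2\ell_H .
\]
Let $D=(\Ex\|Z\|^\beta)^{1/\beta}$. Add the $Z_\tau$ one at a time and apply Lemma~\ref{le:marginal}. Each $Z_\tau$ is independent of the preceding partial sum, and that sum is at most $Z$. Thus
\begin{align*}
D^\beta&\le e\beta\,\Ex[Z^{\beta-1}]\cdot\Ex[Z]+\bigl(2(\beta+1)\ell_H\bigr)^\beta\\
&\le2e\beta\ell_HD^{\beta-1}+\bigl(2(\beta+1)\ell_H\bigr)^\beta ,
\end{align*}
where the second step is H\"older's inequality. Either $D\le2(\beta+1)\ell_H$, or division by $D^{\beta-1}$ yields $D\le2e\beta\ell_H+2(\beta+1)\ell_H$. In both cases $\Ex\|Z\|\le D\le10\beta\ell_H$. \qed
\end{proof}

We can now prove our main result.

\begin{theorem}\label{th:main}
There is a randomized non-clairvoyant algorithm for weighted flow time plus energy which, for arbitrary modes and any number of rounds, has competitive ratio at most $5040\beta^3\rho+2(1280\beta^2)^\beta$, where
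\[
\rho=\min\bigl\{g^{1-1/\beta},\ 1+(\ln(g\Gamma))^{1-1/\beta}\bigr\}.
\]
It needs no knowledge of $g$, $\Gamma$ or the number of rounds.
\end{theorem}
\begin{proof}
Give each task the pace $z_\tau=1/\min_{a\in\mathcal{A}_\tau}\|a\|$, so that $1\le\|z_\tau a\|\le\Gamma$ for all its modes. The plan of a job is the concatenation of the plans of its rounds. An attempt is a single sweep of this plan in $I_{j,T}$.

Consider a round $H$ with any fixed modes. In Lemma~\ref{le:path} we have $\|b(0)\|\le g\Gamma$. We also have $Y\le\|Z\|$, because $v_\tau/z_\tau\le\|v_\tau a_\tau\|$ for every $\tau$. The choice $\delta=Y/(g\Gamma)$ therefore gives $\int\|b\|\le\rho\|Z\|$. Averaging over the modes of Lemma~\ref{le:round}, the plan of $H$ has value at most
\[
\Ex\bigl[\pi\cdot Z+\theta\rho\|Z\|\bigr]\le2\pi\cdot X_H+10\beta\rho\,\theta\ell_H .
\]
Summing over the rounds, the plan of the job has value at most $2\pi\cdot X^*+10\beta\rho\,\theta\ell^*$. By Lemma~\ref{le:sweep} the rule is $(2,10\beta\rho)$-good, and Theorem~\ref{th:frame} applies. \qed
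\end{proof}

\begin{corollary}\label{co:main}
For any number of rounds, this algorithm is $O(\log^{1-1/\beta}(2g))$-competitive for preassigned tasks, restricted tasks and identical processors. For fixed $g$ it is $O(1)$-competitive with arbitrary modes.
\end{corollary}

For preassigned tasks, the method is not limited to rounds.

\begin{corollary}\label{co:dag}
Consider a class of jobs with preassigned tasks and arbitrary precedence constraints within each job. Suppose that a non-clairvoyant algorithm, possibly randomized, is $c$-competitive on instances that consist of one job of the class with weight $1$. Then there is a randomized non-clairvoyant $O(c)$-competitive algorithm for any number of such jobs, with arbitrary weights and release dates.
\end{corollary}
\begin{proof}
In each attempt, simulate the given algorithm on the job alone with fresh random bits, and let $x$ be its demand. Parametrize this execution by $y=\int\|x\|$. We obtain a plan with $\mathcal{B}(y)=\{x/\|x\|\}$, which is revealed as it is followed. The attempt is a sweep of this plan.

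As the tasks are preassigned, the total demand is $X^*$, so the value is $\pi\cdot X^*+\theta Y$. Since $\|x\|\le1+\|x\|^\beta$, the length $Y$ is at most the simulated cost. Replaying the job's part of the reference schedule at unit power costs $2\ell^*$ with weight $1$. Hence $\Ex[Y]\le2c\ell^*$. Applying Lemma~\ref{le:sweep} to each outcome of the simulation shows that the rule is $(1,2c)$-good, and Theorem~\ref{th:frame} applies. \qed
\end{proof}

\subsection{Unrelated Processors}

The parameter $\Gamma$ appears in Theorem~\ref{th:main} because the paces are set by the fastest modes, which may be too expensive to use. When there are few rounds, we can first estimate every volume within a factor $g$ and use the estimates as paces.

\begin{theorem}\label{th:unrel}
For every $R\ge1$ there is a randomized non-clairvoyant algorithm for weighted flow time plus energy which is $O(R\log^{1-1/\beta}(2g)+R^{2\beta})$-competitive on jobs with at most $R$ rounds and arbitrary modes.
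\end{theorem}
\begin{proof}
Let $T'=T/(2R)$. Inside the window of an attempt, reserve three consecutive slots of length $T'$ for each of $R$ rounds. In the first slot of a round $H$, every unfinished task $\tau$ uses a mode that attains
\[
\gamma_\tau(t)=\min_{a\in\mathcal{A}_\tau}\bigl(\lambda(t)\cdot a+\theta\|a\|\bigr)
\]
and runs at rate $w/(|H|\gamma_\tau(t))$. Let $z_\tau$ be the volume received by a task that survives this slot. In the other two slots we sweep, with parameter $T'$, the plan of the survivors with paces $z_\tau$, restarting them from zero. If the sweep fails, the attempt ends.

In a first slot the demand has norm at most $w/\theta=\sigma$, and the payment rate is at most $w$. Each round thus pays at most $2wT'$, and condition~(i) of Definition~\ref{de:good} holds.

For condition~(ii), fix $\lambda$ and $\pi$. Put $\pi'=2R\pi$, which bounds $\frac1{T'}\int\lambda$ over any part of the window. Let
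\[
\rho'=1+(\ln g)^{1-1/\beta},\qquad Q_H=2\pi'\cdot X_H+10\beta\rho'\theta\ell_H .
\]
We claim that round $H$, if reached, fails with probability at most $Q_H/(wT')$. We may assume $Q_H\le wT'$. Let $\bar\gamma_\tau$ be the average of $\gamma_\tau$ over the first slot. By~(\ref{eq:q}),
\[
v_\tau\bar\gamma_\tau\le v_\tau\min_{a\in\mathcal{A}_\tau}\bigl(\pi'\cdot a+\theta\|a\|\bigr)\le\pi'\cdot X_H+\theta\ell_H\le wT' .
\]
By Jensen's inequality, every survivor satisfies $v_\tau>z_\tau\ge wT'/(g\bar\gamma_\tau)\ge v_\tau/g$.

If there are survivors, their plan therefore has $1<Y\le g$, and $b(0)\le Z$ in the notation of Lemma~\ref{le:path}. That lemma with $\delta=1$ gives $\int\|b\|\le\rho'\|Z\|$. Restricting the modes of Lemma~\ref{le:round} to the survivors, we get $\val(\pi')\le Q_H$. The plan is determined by $\lambda$ and the job, so it does not depend on the random start. Lemma~\ref{le:sweep} now proves the claim.

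By the union bound, the attempt fails with probability at most
\[
\frac{\sum_HQ_H}{wT'}=\frac{8R^2\,\pi\cdot X^*+20\beta\rho'R\,\theta\ell^*}{wT}.
\]
So the rule is $(8R^2,20\beta\rho'R)$-good, and Theorem~\ref{th:frame} applies. \qed
\end{proof}

All these ratios also hold for weighted completion time plus energy, which adds the same term $\sum_jw_jr_j$ to the cost of every schedule. Table~\ref{tbl} collects the bounds, using Proposition~\ref{pr:rand} below.

\begin{table}[htb]
\begin{center}
\begin{tabular}{l||c|c}
tasks & fixed number of rounds & any number of rounds\\
\hline\hline
preassigned, restricted, identical & $\Theta(\log^{1-1/\beta}g)$ & $\Theta(\log^{1-1/\beta}g)$\\
unrelated, arbitrary modes & $\Theta(\log^{1-1/\beta}g)$ & $O(\min\{g,\log(g\Gamma)\}^{1-1/\beta})$
\end{tabular}
\end{center}
\caption{Randomized non-clairvoyant competitive ratios, for $g\ge2$.}
\label{tbl}
\end{table}

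\section{Lower Bounds}\label{se:lb}

All instances in this section have unit weights and release dates zero, so the bounds apply to both flow time and completion time. We use the fact that processing a volume $v$ in time $d$ at power $s^\beta$ takes energy at least $v^\beta d^{1-\beta}$. The first proposition establishes, for randomized algorithms in our model, the bound that Sun et al.~\cite{SHHF} proved for makespan plus energy.

\begin{proposition}\label{pr:rand}
Every randomized non-clairvoyant algorithm has competitive ratio $\Omega(\log^{1-1/\beta}g)$, even for one job with one round. This holds both for preassigned tasks and for identical processors.
\end{proposition}
\begin{proof}
Let $g=m=2^K$ with $K\ge1$. In the preassigned case, task $i$ uses processor $i$. Its volume is $v_i=2^{h_i/\beta}$, where the levels $h_i\in\{0,\ldots,K\}$ are independent and $\Pr[h_i\ge h]=2^{-h}$. Running each task $i$ at rate $v_i/\|v\|$ on its own processor costs $2\|v\|$. Since $\Ex[2^{h_i}]=K/2+1\le2K$, the expected optimum is at most $4(gK)^{1/\beta}$.

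By Yao's principle it suffices to bound the expected cost of a deterministic algorithm. For $1\le h\le h_i$, let $d_{i,h}$ be the time between the moments at which task $i$ first reaches the volumes $2^{(h-1)/\beta}$ and $2^{h/\beta}$. Given the other levels, the execution up to the latter moment is the same for all $h_i\ge h$. So $d_{i,h}$ is a function of the other levels only. With $\kappa=1-2^{-1/\beta}$, this part of the task needs energy at least $\kappa^\beta2^hd_{i,h}^{1-\beta}$, and it is present with probability $2^{-h}$. By Lemma~\ref{le:marginal}, these energies may be added over the tasks.

Let $U_i$ be the event that no task other than $i$ has level $K$. Then $\Pr[U_i]=(1-1/g)^{g-1}\ge1/e$. The events $U_i\cap\{h_i=K\}$ are disjoint, and on the $i$-th of them the flow time is at least $\sum_hd_{i,h}$. Hence the expected cost is at least
\[
\sum_{i=1}^g\sum_{h=1}^K\Ex\Bigl[\mathbf{1}_{U_i}\Bigl(\frac{d_{i,h}}g+\kappa^\beta d_{i,h}^{1-\beta}\Bigr)\Bigr]\ge\frac{gK}e\cdot\frac\kappa{g^{1-1/\beta}}=\frac\kappa eKg^{1/\beta}.
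\]
The ratio is therefore at least $\kappa K^{1-1/\beta}/(4e)$. \qed
\end{proof}

\begin{proposition}\label{pr:det}
Every deterministic non-clairvoyant algorithm has competitive ratio $\Omega(R^{1-1/\beta})$ on jobs with $R$ rounds, even if each round is a single preassigned task.
\end{proposition}
\begin{proof}
There are $R$ jobs, and each visits the processors $1,\ldots,R$ in this order. We fix the volumes in $R$ consecutive phases. Phase $i$ ends when the tasks on processor $i$ have received one unit of work in total, and none of them completes during the phase. The volume of each is then set to the work it has received plus $1/R$. This is consistent with what the algorithm has observed. If a phase never ends, we give volume $2$ to all remaining tasks, and the cost is infinite.

No task on processor $i$ is available before phase $i$, and no job completes before the end of phase $R$. A phase of length $d$ thus costs at least $Rd+d^{1-\beta}\ge R^{1-1/\beta}$. The algorithm pays at least $R^{2-1/\beta}$ in total.

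In the resulting instance, each processor has total volume $2$. Start each job at an independent uniform time in $[0,2]$ and run it at rate $1$ without waiting. The expected total flow time is $3R$. The speed $N$ of a given processor at a given time is a sum of independent indicators with $\Ex[N]\le1$. Hence $\Ex[e^N]\le e^{e-1}$, and
\[
\Ex[N^\beta]\le\Ex[N]\cdot\Ex[(1+N)^{\beta-1}]=O(\Ex[N]),
\]
where the first step expands one factor $N$ into its indicators. Integrating over time and summing over the processors, the expected energy is $O(R)$. So the optimum is $O(R)$. \qed
\end{proof}

\begin{proposition}\label{pr:np}
If a started task must occupy its processor alone until it completes, then every randomized non-clairvoyant algorithm has competitive ratio $\Omega(n^{1-1/\beta})$, even for single-task jobs on one processor.
\end{proposition}
\begin{proof}
A uniformly random job has volume $1$, and the others have volume $\varepsilon$. For small $\varepsilon$, running the long job last at speed $1$ costs at most $3$. With probability at least $1/2$, the algorithm starts the long job while at least $n/2$ jobs are unfinished. It then pays at least $\min_{d>0}(nd/2+d^{1-\beta})\ge(n/2)^{1-1/\beta}$. \qed
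\end{proof}

\section{Conclusions}\label{se:con}

We showed that, with preemption, the randomized non-clairvoyant competitive ratio for weighted flow time plus energy of MapReduce jobs is $\Theta(\log^{1-1/\beta}(2g))$. This holds for any number of rounds when tasks are preassigned or restricted, and for any fixed number of rounds on unrelated processors. In these cases the competition between jobs costs only a constant factor beyond the uncertainty within a single round.

We do not know whether $\Gamma$ can be removed from Theorem~\ref{th:main} when the number of rounds is unbounded. The best deterministic ratio for two rounds is also open. Finally, our constants are large and grow like $\beta^{O(\beta)}$, and a sweep solves a load balancing problem exactly whenever tasks have several modes. Both points would have to be improved for the algorithm to be used in practice.

\end{document}
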